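# Optimal Ultimate Bounds for Adaptive Active-Passive Networks of Scalar Agents

Claude

*Autonomous unpublished manuscript*

*Abstract*— In an active-passive multiagent system, all agents must track the average of inputs that only some of them sense. For scalar agents $\dot x_i=ax_i+u_i$ with known $a\neq0$ and state measurements corrupted by time-varying uncertainties, the available adaptive architecture guarantees an estimation error bound that is never below the size of the uncertainty. This paper determines the best possible bounds. For $a>0$, we assign to each bounded, uniformly continuous uncertainty a number $w$, called its ambiguity. We propose an estimator with growing memory and one parameter $\tau\ge0$ whose ultimate error is at most $\max\{\tau,w-\tau\}$, with no prior knowledge of the uncertainty. Conversely, the worst-case error of every deterministic causal controller, as a function of $w$, lies on or above one of these curves. Under an amplitude bound $B$ and a rate bound $D$, the optimal worst-case error of an agent is therefore exactly $\min\{B,D/a\}$, while it is zero for $a<0$. A distributed controller with increasing gain achieves the same optimal bounds for the tracking error. This part requires a connected undirected graph, bounded inputs with a Lipschitz average, and a total sensing weight bounded away from zero.

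## I. Introduction

Dynamic consensus filters let a network follow the average of signals observed at its nodes. In many sensing tasks, a target is visible from only a few nodes, and these nodes change as it moves. Active-passive multiagent systems were introduced for this situation [2], and were later extended to time-varying roles [3] and abruptly switching roles [4]. These algorithms use exact state measurements.

Arabi, Panagou, and Yucelen [1] allow each measurement to carry an additive uncertainty with bounded amplitude and rate. Their main theorem establishes ultimate boundedness of the estimation errors, with convergence when the uncertainties are constant. For high-order agents, [5] has the same two types of conclusion, and [6] obtains ultimate boundedness under sensor and actuator attacks. However, the bound of [1] on the uncertainty estimation error is never smaller than the bound on the uncertainty itself.

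Furthermore, adaptive regulation gives exact rejection of unknown signals that have a finite parametrization. Recent results cover trigonometric polynomials [7], including those with an unknown number of frequencies [8]. For more general signals, the error has been related to the prediction error of an identified model [9]. These results do not say which errors are achievable in the setting of [1].

In this paper, we answer that question. Stable agents ($a<0$) admit an elementary exact estimator, so the main case is $a>0$. There, we obtain the following results in terms of the ambiguity $w$ of the uncertainty.

1. For each $\tau\ge0$, one estimator has ultimate error at most $\max\{\tau,w-\tau\}$ for all bounded, uniformly continuous uncertainties. Under Assumption 1 on the inputs, a distributed controller with increasing gain gives the same tracking bound (Theorem 2).
2. No deterministic causal controller, even a centralized one, has a better worst-case curve (Theorem 3). This determines all achievable bounds that are nondecreasing functions of $w$, as well as the optimal constant for the uncertainty class of [1].
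3. A controller that knows the entire limit set of the uncertainty can guarantee $w/2$ and no less (Theorem 4). Thus $\tau=0$ gives convergence whenever such a controller can guarantee it. Examples include almost periodic and band-limited uncertainties.

The estimator of Theorem 2 stores its past data. If only the optimal worst-case constant is required and the amplitude and rate bounds are known, a first-order observer suffices (Corollary 2).

Several ingredients come from other problems. Comparing the present with similar past records is Lorenz's method of analogues [10], and nearest-neighbor estimates appear in adaptive control in [11]. Dead zones are classical in adaptation [12], and the one used here is the play operator [13]. Residuals independent of the control are standard (see, e.g., [8]), as is averaging by strong coupling [14]. Our lower bounds use indistinguishable pairs, as in worst-case identification [15], and the ambiguity is a version of the diameter of information. That accuracy on one class can cost accuracy on a larger class is known in statistics [16] and in robust exact differentiation [17]. Our contribution is an estimator that applies the dead zone to past records in order of similarity, and a proof that it attains the entire trade-off for the problem of [1].

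## II. Mathematical Preliminaries

Throughout, $\mathfrak G$ is a connected, undirected graph on $N\ge2$ nodes, and $j\sim i$ means that $j$ is a neighbor of $i$. Its Laplacian $\mathcal L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. For $\kappa\in(0,\infty]$, $\mathrm{sat}_\kappa$ is the projection onto $[-\kappa,\kappa]$, so $\mathrm{sat}_\infty$ is the identity. We set $1/\infty=0$ and write
$$|y|_{\rm u}\triangleq\limsup_{t\to\infty}|y(t)|.$$

Let $\mathcal U$ be the set of bounded, uniformly continuous real functions on $[0,\infty)$. Let $\mathcal U(B,D)$ consist of those that are bounded in magnitude by $B$ and are $D$-Lipschitz.

For $\Delta\in\mathcal U$, define the shifts $\Delta^t(s)\triangleq\Delta(\max\{t+s,0\})$, $s\in\mathbb R$. On uniformly bounded sets of functions, locally uniform convergence is convergence in the norm
$$\|f\|_*\triangleq\sup_{s\in\mathbb R}e^{-|s|}|f(s)|.$$
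By the Arzelà–Ascoli theorem, $\{\Delta^t:t\ge0\}$ is relatively compact in this norm. Hence the *limit set* $\Omega(\Delta)$, which consists of all limits of $\Delta^t$ along sequences $t\to\infty$, is nonempty, compact, and shift-invariant.

**Definition 1.** *For $a>0$, the ambiguity of $\Delta\in\mathcal U$ is*
$$\mathrm{amb}(\Delta)\triangleq\max\{|b|:\ f,g\in\Omega(\Delta),\ f(s)-g(s)=be^{as}\text{ for all }s\le0\}.\tag{1}$$

The maximum exists by compactness. It measures how far apart two limiting patterns of $\Delta$ can be when their pasts differ only by a free motion of $\dot x=ax$.

**Lemma 1.** *If $a>0$ and $\Delta\in\mathcal U(B,D)$, then $\mathrm{amb}(\Delta)\le2\min\{B,D/a\}$.*

*Proof.* In (1), $f-g$ is bounded by $2B$ and is $2D$-Lipschitz. Thus $|b|\le2B$ and $a|b|\le2D$. ∎

**Lemma 2.** *Let $a>0$, let $\Delta,F\in\mathcal U$, and suppose $\Delta(t)-F(t)\to0$. Then $\mathrm{amb}(\Delta)=0$ in each of the following cases.*

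*(a) $F$ is the restriction of a Bohr almost periodic function.*

*(b) $F$ is the restriction of a bounded, uniformly continuous function on $\mathbb R$ whose distributional Fourier transform vanishes on a nonempty open interval.*

*(c) $F=H(\zeta)$ with $\dot\zeta=G(\zeta)$, where $G$ and $H$ are real analytic on an open subset of some $\mathbb R^d$ and $\zeta$ stays in a compact subset of it.*

*(d) $F$ is piecewise affine, with break points separated by at least a fixed positive distance.*

*Proof.* We have $\Omega(\Delta)=\Omega(F)$. Let $p=f-g$ be as in (1). We show that $b=0$.

(a) The shifts of an almost periodic function are relatively compact in the uniform norm, so $p$ is almost periodic. Since it tends to zero at $-\infty$, it vanishes.

(b) Shifts, differences, and bounded locally uniform limits preserve the spectral gap. By Carleman's theorem [18, Sec. 4.8], the functions
$$\int_0^\infty e^{-zs}p(s)\,\mathrm ds\quad(\mathrm{Re}\,z>0),\qquad-\int_{-\infty}^0e^{-zs}p(s)\,\mathrm ds\quad(\mathrm{Re}\,z<0)$$
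continue each other analytically across the corresponding segment of the imaginary axis. The second equals $b/(z-a)$, whereas the first has no pole at $z=a$.

(c) Each element of $\Omega(F)$ is the output along a complete trajectory in the compact set, so it is real analytic. Thus $p(s)=be^{as}$ on all of $\mathbb R$, and $p$ is bounded.

(d) The functions $f$ and $g$ are piecewise affine with finitely many break points in $[-1,0]$. Hence $be^{as}$ is affine on some interval. ∎

Next, we introduce the update used by the estimator.

**Definition 2.** *For $\tau\ge0$, the dead-zone output of a list $z_1,\dots,z_L$ is the last term of the recursion*
$$y_0=0,\qquad y_l=\min\{z_l+\tau,\ \max\{z_l-\tau,\ y_{l-1}\}\}.\tag{2}$$

**Lemma 3.** *The dead-zone output satisfies $|y_L|\le\max_l|z_l|$ and, for every position $p$ in the list,*
$$|y_L-z_p|\le\max\Big\{\tau,\ \max_{q\ge p}|z_q-z_p|-\tau\Big\}.\tag{3}$$

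*Proof.* The first claim holds because $y_l$ lies between $y_{l-1}$ and $z_l$. Next, $y_p\le z_p+\tau$ and $y_q\le\max\{y_{q-1},z_q-\tau\}$. By induction,
$$y_L\le\max\{z_p+\tau,\ \max_{q\ge p}z_q-\tau\}.$$
Symmetrically, $y_L\ge\min\{z_p-\tau,\min_{q\ge p}z_q+\tau\}$. Subtracting $z_p$ gives (3). ∎

**Lemma 4.** *Let $y$ be locally absolutely continuous and satisfy, almost everywhere,*
$$\dot y=-\mathrm{sat}_\kappa\big(\lambda(t)(y-v(t))\big)+d(t).$$
*If $\liminf_{t\to\infty}\lambda(t)\ge\lambda_*\in(0,\infty]$, $|v|_{\rm u}<\infty$, and $|d|_{\rm u}<\kappa$, then $|y|_{\rm u}\le|v|_{\rm u}+|d|_{\rm u}/\lambda_*$.*

*Proof.* Take $0<\lambda'<\lambda_*$ and $\eta>0$ with $|d|_{\rm u}+2\eta<\kappa$. Put $Y=|v|_{\rm u}+\eta+(|d|_{\rm u}+2\eta)/\lambda'$. For large $t$, we have $\dot y\le-\eta$ when $y\ge Y$ and $\dot y\ge\eta$ when $y\le-Y$. Thus $y$ enters $[-Y,Y]$ and stays there. Let $\eta\to0$ and $\lambda'\to\lambda_*$. ∎

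## III. Overview of Active-Passive Systems with Uncertain Measurements

We use the model of [1]. Agent $i$ has the dynamics and measurement
$$\dot x_i(t)=ax_i(t)+u_i(t),\qquad\tilde x_i(t)=x_i(t)+\Delta_i(t),\tag{4}$$
where $a\ne0$ is known, while $x_i(0)$ and $\Delta_i$ are unknown. It senses the inputs $c_h(t)$, $h=1,\dots,m$, with weights $k_{ih}(t)\in[0,1]$, and it is passive when all its weights vanish. Define
$$K(t)\triangleq\sum_{i,h}k_{ih}(t),\qquad\epsilon(t)\triangleq\frac1{K(t)}\sum_{i,h}k_{ih}(t)c_h(t).$$
Given an estimate $\hat\Delta_i$, the estimation and tracking errors are
$$\tilde\Delta_i\triangleq\Delta_i-\hat\Delta_i,\qquad\delta_i\triangleq x_i-\epsilon.$$

**Assumption 1.** *The weights and inputs are measurable, $|c_h(t)|\le\overline c$, $K(t)\ge\underline k>0$, and $\epsilon$ is $\overline\epsilon_d$-Lipschitz.*

The bounds on $c_h$ and $\dot\epsilon$ are those of [1, Remark 1]. The lower bound on $K$ is a uniform version of the requirement that $\epsilon$ be defined. Our upper bounds need Assumption 1 only for tracking.

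**Assumption 2.** *Each $\Delta_i$ belongs to $\mathcal U(\overline\Delta_i,\overline\Delta_{id})$, where $\overline\Delta_i,\overline\Delta_{id}>0$.*

In [1], neighbors exchange $\tilde x_j$ together with uncorrupted controller variables, namely $\hat\Delta_j$ and a state estimate $\hat x_j$. The analysis concerns the vectors $\tilde\Delta$, $e_x\triangleq\tilde x-\hat x-\hat\Delta$, and $e_z$, where $e_z$ is the output of a stable filter driven by $e_x$.

**Theorem 1** ([1, Theorem 2]). *Under Assumption 2, the adaptive architecture of [1] has the ultimate bounds*
$$\|e_x\|,\ \|e_z\|\le\sqrt{\frac{\gamma_1\eta_1^2+\Gamma^{-1}\eta_2^2}{\gamma_0}},\qquad\|\tilde\Delta\|\le\sqrt{\gamma_1\Gamma\eta_1^2+\eta_2^2}.\tag{5}$$
*Here $\Gamma$ is the adaptation rate, and $\gamma_0,\gamma_1,\eta_1$ are positive constants. Moreover, $\eta_2=\overline\Delta+\hat\Delta_{\max}$, where $\overline\Delta$ bounds $\|\Delta(t)\|$ and $\hat\Delta_{\max}$ is a projection bound.*

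The last bound in (5) is at least $\overline\Delta$ for all gains, however slowly the uncertainties vary. We quote Theorem 1 only for comparison.

## IV. Adaptive Active-Passive Control Architecture with Memory

Let $a>0$. From its own measurement and control, agent $i$ computes the residual
$$R_i(s,t)\triangleq\tilde x_i(s)-e^{-a(t-s)}\tilde x_i(t)+\int_s^te^{-a(\theta-s)}u_i(\theta)\,\mathrm d\theta,\qquad0\le s\le t.\tag{6}$$
Variation of constants in (4) gives
$$R_i(s,t)=\Delta_i(s)-e^{-a(t-s)}\Delta_i(t).\tag{7}$$
Thus the residual does not depend on the control, and it reveals old values of the uncertainty up to an exponentially small error.

Let $t_n\triangleq\sqrt n$. At time $t_n$, $n\ge4$, the agent assigns to each integer $1\le l\le n/4$ a value and a score:
$$z_{nl}\triangleq R_i(t_l,t_n),\tag{8}$$
$$J_{nl}\triangleq\frac1{t_l}+\max_{0\le s\le t_l}e^{-s}\big|R_i(t_n-s,t_n)-R_i(t_l-s,t_l)\big|.\tag{9}$$
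A low score marks a late record that resembles the present one. The agent lists the values $z_{nl}$ in order of nonincreasing score, breaking ties by index. Given $\tau_i\ge0$, it sets
$$\hat\Delta_i(t)\triangleq\text{the dead-zone output of this list with }\tau=\tau_i,\qquad t\in[t_n,t_{n+1}),\tag{10}$$
with $\hat\Delta_i=0$ on $[0,t_4)$.

Now define $\hat x_i\triangleq\tilde x_i-\hat\Delta_i$ and consider the distributed controller
$$\dot\xi_i=-\alpha^2(t)\sum_{j\sim i}(\xi_i-\xi_j)-\alpha(t)\sum_hk_{ih}(t)(\xi_i-c_h(t)),\qquad\xi_i(0)=0,\tag{11}$$
$$u_i=-a\hat x_i-\mathrm{sat}_{\kappa_i}\big(\alpha(t)(\hat x_i-\xi_i)\big).\tag{12}$$
Here $\kappa_i\in(0,\infty]$, and $\alpha$ is a positive, nondecreasing $C^1$ gain with limit $\alpha_\infty\in(0,\infty]$. Neighbors exchange only the controller variable $\xi_j$, which is uncorrupted as in [1]. Our definition of $\hat x_i$ gives $e_x\equiv0$, and there is no integral state to estimate. Of the three errors in (5), only $\tilde\Delta$ remains.

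**Theorem 2.** *Consider the agents (4) with $a>0$ and $\Delta_i\in\mathcal U$, and define*
$$r_i\triangleq\max\{\tau_i,\ \mathrm{amb}(\Delta_i)-\tau_i\}.$$

*(i) For any locally integrable control, the estimate (10) is bounded and*
$$|\tilde\Delta_i|_{\rm u}\le r_i.\tag{13}$$

*(ii) Let Assumption 1 hold, and apply (11) and (12) with $\kappa_i>|a|r_i+\overline\epsilon_d$. Then the closed loop has a unique global solution, $x_i$ and $\xi_i$ are bounded, and*
$$|\delta_i|_{\rm u}\le r_i+\frac{C_0+|a|r_i+\overline\epsilon_d}{\alpha_\infty},\qquad C_0\triangleq\frac{4mN\overline c}{\lambda_2}+\frac{N\overline\epsilon_d}{\underline k}.\tag{14}$$
*In particular, $|\delta_i|_{\rm u}\le r_i$ if $\alpha_\infty=\infty$. The control $u_i$ is bounded if $\kappa_i$ or $\alpha_\infty$ is finite.*

*Proof.* (i) Drop the index $i$, and put $M=\sup|\Delta|$ and $w=\mathrm{amb}(\Delta)$. By (7) and Lemma 3, $|\hat\Delta|\le2M$. Since $t_l\le t_n/2$, (7) also gives
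$$|z_{nl}-\Delta(t_l)|\le Me^{-at_n/2}.\tag{15}$$
Moreover, $R(t-s,t)=\Delta^t(-s)-e^{-as}\Delta^t(0)$, so
$$J_{nl}\le\frac1{t_l}+2\|\Delta^{t_n}-\Delta^{t_l}\|_*.\tag{16}$$

We first show that some stored record is close to the present one. Let $p(n)$ minimize the right side of (16) over $1\le l\le n/4$. This index is used only in the proof. Given $\eta>0$, the totally bounded set $\{\Delta^{t_l}:t_l\ge1/\eta\}$ has a finite $\eta$-net made of its own elements. For large $n$, the set contains $\Delta^{t_n}$ and all indices of the net are at most $n/4$. The minimum is then at most $3\eta$. Hence the minimum tends to zero, and (15) and (16) yield
$$J_{n,p(n)}\to0,\qquad z_{n,p(n)}-\Delta(t_n)\to0.\tag{17}$$

By Lemma 3, there is an index $q(n)$, listed no earlier than $p(n)$, such that
$$|\hat\Delta(t_n)-z_{n,p(n)}|\le\max\{\tau,\ |z_{n,q(n)}-z_{n,p(n)}|-\tau\}.\tag{18}$$
The ordering gives $J_{n,q(n)}\le J_{n,p(n)}\to0$. In particular, $t_{q(n)}\to\infty$.

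We claim that
$$\limsup_{n\to\infty}|\Delta(t_n)-\Delta(t_{q(n)})|\le w.\tag{19}$$
Take a subsequence that attains this upper limit and along which $\Delta^{t_n}\to f$ and $\Delta^{t_{q(n)}}\to g$. Both limits belong to $\Omega(\Delta)$. For each fixed $s\ge0$, (9) and $J_{n,q(n)}\to0$ give
$$f(-s)-e^{-as}f(0)=g(-s)-e^{-as}g(0).$$
Thus $f$ and $g$ are admissible in (1) with $b=f(0)-g(0)$, which proves (19).

Combining (15) and (17)–(19), we obtain
$$\limsup_{n\to\infty}|\hat\Delta(t_n)-\Delta(t_n)|\le\max\{\tau,w-\tau\}.$$
Since $t_{n+1}-t_n\to0$ and $\Delta$ is uniformly continuous, (13) follows.

(ii) By (7), $\tilde\Delta_i$ is a bounded function of time that does not depend on the control. The closed-loop equations are globally Lipschitz in $(x,\xi)$ on bounded time intervals, so they have a unique global solution.

The system matrix of (11) has nonnegative off-diagonal entries. The vectors with entries $\overline c\mp\xi_i$ satisfy linear equations with this matrix, nonnegative initial values, and nonnegative inputs $\alpha\sum_hk_{ih}(\overline c\mp c_h)$. Therefore $|\xi_i|\le\overline c$. The vector $\phi$ with entries $\phi_i=\sum_hk_{ih}(\xi_i-c_h)$ then satisfies $\|\phi\|\le2m\overline c\sqrt N$.

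Let $v_2,\dots,v_N$ be orthonormal eigenvectors of $\mathcal L$ for $\lambda_2,\dots,\lambda_N$, and put $\zeta_l=v_l^{\rm T}\xi$. Then
$$\dot\zeta_l=-\alpha^2\lambda_l\Big(\zeta_l+\frac{v_l^{\rm T}\phi}{\alpha\lambda_l}\Big).$$
Lemma 4 gives $|\zeta_l|_{\rm u}\le2m\overline c\sqrt N/(\lambda_2\alpha_\infty)$. With $\overline\xi=N^{-1}\sum_i\xi_i$, we have $|\xi_i-\overline\xi|^2\le\sum_{l\ge2}\zeta_l^2$, and hence
$$|\xi_i-\overline\xi|_{\rm u}\le\frac{2mN\overline c}{\lambda_2\alpha_\infty}.\tag{20}$$

Averaging (11) yields
$$\frac{\mathrm d}{\mathrm dt}(\overline\xi-\epsilon)=-\frac{\alpha K}{N}\Big(\overline\xi-\epsilon+\sum_{i,h}\frac{k_{ih}}K(\xi_i-\overline\xi)\Big)-\dot\epsilon.$$
The sum is a convex combination of the differences in (20). Lemma 4 and (20) therefore give $|\xi_i-\epsilon|_{\rm u}\le C_0/\alpha_\infty$.

Finally, $\hat x_i=x_i+\tilde\Delta_i$, so
$$\dot\delta_i=-\mathrm{sat}_{\kappa_i}\big(\alpha(\delta_i+\tilde\Delta_i-(\xi_i-\epsilon))\big)-a\tilde\Delta_i-\dot\epsilon.$$
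Lemma 4 gives (14). Boundedness of $x_i$ follows, and the claim on $u_i$ follows from (12). ∎

**Remark 1.** *The choice $\alpha(t)=1+t$, $\kappa_i=\infty$ requires no knowledge of the constants in Assumptions 1 and 2. Part (ii) uses only that $\tilde\Delta_i$ is bounded, independent of the control, and ultimately bounded by $r_i$. It thus holds for either sign of $a$ and for any estimator with these properties.*

The next corollary records two choices of the dead zone.

**Corollary 1.** *Let $a>0$ and use the estimator (10).*

*(i) Under Assumption 2, define*
$$\rho_i\triangleq\min\{\overline\Delta_i,\ \overline\Delta_{id}/a\}.$$
*The choice $\tau_i=\rho_i$ gives $|\tilde\Delta_i|_{\rm u}\le\rho_i$, and the choice $\tau_i=0$ gives $|\tilde\Delta_i|_{\rm u}\le2\rho_i$.*

*(ii) The choice $\tau_i=0$ gives $\tilde\Delta_i(t)\to0$ for every uncertainty in Lemma 2.*

*Under the conditions of Theorem 2(ii) with $\alpha_\infty=\infty$, the same statements hold for $\delta_i$.*

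*Proof.* Apply Theorem 2 with Lemmas 1 and 2. ∎

The bound $\rho_i$ alone can be reached without storing data. For a positive $C^1$ function $\mu$, consider
$$\dot\chi_i=a\chi_i+u_i+\Big(a+\mu+\frac{\dot\mu}\mu\Big)(\tilde x_i-\chi_i),\qquad\hat\Delta_i=-\frac\mu a(\tilde x_i-\chi_i).\tag{21}$$

**Corollary 2.** *If $a<0$ and $\mu=-a$, then (21) gives $\tilde\Delta_i(t)=e^{at}\tilde\Delta_i(0)$ for every $\Delta_i\in\mathcal U$. If $a>0$, $\mu=\alpha$, and Assumption 2 holds, then*
$$|\tilde\Delta_i|_{\rm u}\le\frac{\overline\Delta_{id}}a+\frac{\overline\Delta_{id}}{\alpha_\infty}.$$
*For $\alpha_\infty=\infty$, using (21) when $\overline\Delta_{id}/a<\overline\Delta_i$ and $\hat\Delta_i=0$ otherwise therefore gives $|\tilde\Delta_i|_{\rm u}\le\rho_i$.*

*Proof.* In the first case, $\dot\chi_i=a\chi_i+u_i$ and $\tilde\Delta_i=\chi_i-x_i$. In the second, $y=\tilde x_i-\chi_i$ satisfies $\dot y=-(\mu+\dot\mu/\mu)y+\dot\Delta_i-a\Delta_i$. Therefore
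$$\dot{\tilde\Delta}_i=-\mu\big(\tilde\Delta_i-\dot\Delta_i/a\big)+\dot\Delta_i,$$
and Lemma 4 applies. ∎

**Remark 2.** *The bound (13) tolerates small additional noise. Let $\nu_n\in\mathcal U$ with $\sup|\nu_n|\to0$. Every element of $\Omega(\Delta+\nu_n)$ is uniformly within $\sup|\nu_n|$ of an element of the compact set $\Omega(\Delta)$. Passing to limits of maximizing pairs in (1) gives $\limsup_n\mathrm{amb}(\Delta+\nu_n)\le\mathrm{amb}(\Delta)$.*

## V. Optimality of the Proposed Architecture

In this section, $a>0$, and the inputs and weights are fixed and satisfy Assumption 1. A *causal controller* is a deterministic rule that assigns $u(t)$ and $\hat\Delta(t)$ to the record of all measurements on $[0,t]$. We require only that the closed loop have a unique absolutely continuous solution on every interval $[0,T]$, for all initial states and all uncertainties in $\mathcal U$. The rule may be centralized, nonlinear, and time-varying, and it may know the inputs in advance.

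Fix such a controller, an agent $i$, the uncertainties of the other agents, and the initial measurement $\tilde x(0)$. An uncertainty $\Delta_i=\Delta$ then determines $x_i(0)=\tilde x_i(0)-\Delta(0)$ and the entire solution. Let $E[\Delta]$ denote either $\tilde\Delta_i$ or $-\delta_i$ along this solution. All results below hold for both choices.

**Lemma 5.** *If $\Delta,\Delta'\in\mathcal U$ and $\Delta'(t)-\Delta(t)=be^{a(t-T)}$ on $[0,T]$, then $E[\Delta'](T)=E[\Delta](T)+b$.*

*Proof.* Subtract $be^{a(t-T)}$ from $x_i$ in the solution for $\Delta$. On $[0,T]$, the result solves (4) with the same control and produces the same measurements under $\Delta'$. By uniqueness, it is the solution for $\Delta'$. The estimates agree, so both errors increase by $b$ at time $T$. ∎

For $B,D>0$, let $\rho=\min\{B,D/a\}$. By Lemma 1, ambiguities in $\mathcal U(B,D)$ lie in $[0,2\rho]$. On this interval, define the worst-case curve of the controller by
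$$\Phi(w)\triangleq\sup\big\{|E[\Delta]|_{\rm u}:\ \Delta\in\mathcal U(B,D),\ \mathrm{amb}(\Delta)\le w\big\}.$$

**Theorem 3.** *For every causal controller, either $\Phi\equiv\infty$, or $\tau\triangleq\Phi(0)$ is finite and*
$$\Phi(w)\ge\max\{\tau,\ w-\tau\},\qquad0\le w\le2\rho.\tag{22}$$

*Proof.* Since $\Phi$ is nondecreasing, it suffices to prove $\Phi(w)\ge w-\tau$ for $\tau<\infty$ and $0<w\le2\rho$.

Fix $\eta,P>0$. Choose a smooth $\varphi\ge0$, supported in $[0,\eta]$, with $\int\varphi(s)e^{-as}\mathrm ds=1$. The smooth function
$$\psi(t)=\int\varphi(s)e^{-a|t-s|}\,\mathrm ds$$
satisfies
$$\psi(t)=e^{at}\ \ (t\le0),\qquad0\le\psi(t)\le e^{2a\eta}e^{-a|t|},\qquad|\dot\psi|\le a\psi.$$
Summing two geometric series gives
$$\sum_{n\in\mathbb Z}\psi(t-nP)\le Q\triangleq e^{2a\eta}\coth(aP/2).$$
For a set $S$ of positive integers, define
$$\Delta_S(t)=\frac w{2Q}\Big[\sum_{n\in S}\psi(t-nP)-\sum_{n\in\mathbb Z\setminus S}\psi(t-nP)\Big].$$
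Then $\Delta_S\in\mathcal U(w/2,aw/2)\subseteq\mathcal U(B,D)$, and $\mathrm{amb}(\Delta_S)\le w$ by Lemma 1.

If $S$ is finite, $\Delta_S$ is a periodic function plus a term that tends to zero. Its ambiguity is zero by Lemma 2(a), so $|E[\Delta_S]|_{\rm u}\le\tau$. Starting from $S_0=\emptyset$, we can therefore choose positive integers $n_1<n_2<\cdots$ and sets $S_k=\{n_1,\dots,n_k\}$ such that
$$|E[\Delta_{S_{k-1}}](n_kP)|\le\tau+1/k.$$

Let $S=\bigcup_kS_k$. On $[0,n_kP]$,
$$\Delta_S(t)-\Delta_{S_{k-1}}(t)=\frac wQ\sum_{l\ge k}e^{a(t-n_lP)}.$$
This is a multiple of $e^{at}$ whose value at $n_kP$ is at least $w/Q$. Lemma 5 gives
$$E[\Delta_S](n_kP)\ge w/Q-\tau-1/k$$
for every $k$. Hence $\Phi(w)\ge w/Q-\tau$. As $\eta\to0$ and $P\to\infty$, we have $Q\to1$, which proves (22). ∎

Theorems 2 and 3 together determine the achievable bounds.

**Corollary 3.** *Let $\Psi:[0,2\rho]\to[0,\infty)$ be nondecreasing. Some causal controller guarantees $|E[\Delta]|_{\rm u}\le\Psi(\mathrm{amb}(\Delta))$ for all $\Delta\in\mathcal U(B,D)$ if and only if*
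$$\Psi(0)+\Psi(w)\ge w\quad\text{for all }w\in[0,2\rho].\tag{23}$$
*In particular,*
$$\min_{\text{causal controllers}}\ \sup_{\Delta\in\mathcal U(B,D)}|E[\Delta]|_{\rm u}=\min\{B,\ D/a\}.\tag{24}$$

*Proof.* If the guarantee holds, then $\Phi\le\Psi$, and (22) gives (23). Conversely, suppose (23) holds. Then $\max\{\Psi(0),w-\Psi(0)\}\le\Psi(w)$, so Theorem 2 with $\tau_i=\Psi(0)$ and $\alpha_\infty=\kappa_i=\infty$ gives the guarantee. Taking $\Psi$ constant gives (24). ∎

We next show that the ambiguity limits performance even when the limit set is known.

**Theorem 4.** *For every $\Delta\in\mathcal U$,*
$$\min_{\text{causal controllers}}\ \sup\big\{|E[\Theta]|_{\rm u}:\ \Theta\in\mathcal U,\ \Omega(\Theta)\subseteq\Omega(\Delta)\big\}=\tfrac12\,\mathrm{amb}(\Delta).$$

*Proof.* Put $w=\mathrm{amb}(\Delta)$. Every admissible $\Theta$ has ambiguity at most $w$, so Theorem 2 with $\tau_i=w/2$ and $\alpha_\infty=\kappa_i=\infty$ gives the upper bound.

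For the lower bound, fix a controller and take $f,g\in\Omega(\Delta)$ with $f(s)-g(s)=we^{as}$ for $s\le0$. We construct $\Theta_n\in\mathcal U$, times $T_n$, and shifts $\sigma_n\ge0$ such that $\Theta_n(t)=\Delta(t+\sigma_n)$ for $t\ge T_n$. Start with $\Theta_0=\Delta$ and $T_0=\sigma_0=0$.

At step $n\ge1$, choose $T_n\ge T_{n-1}+n$ and then $\sigma\ge0$ such that
$$\|\Delta^{T_n+\sigma_{n-1}}-f\|_*\le1/n,\qquad\|\Delta^{T_n+\sigma}-g\|_*\le1/n.$$
The number $b=\Delta(T_n+\sigma_{n-1})-\Delta(T_n+\sigma)$ satisfies $|b-w|\le2/n$. Define
$$\Theta'(t)=\begin{cases}\Theta_{n-1}(t)-be^{a(t-T_n)},&t\le T_n,\\ \Delta(t+\sigma),&t\ge T_n.\end{cases}$$
The two expressions agree at $T_n$, so $\Theta'\in\mathcal U$. By Lemma 5, at least one of $\Theta_{n-1}$ and $\Theta'$ produces an error of magnitude at least $|b|/2$ at $T_n$. Call it $\Theta_n$. Set $(b_n,\sigma_n)=(0,\sigma_{n-1})$ in the first case and $(b_n,\sigma_n)=(b,\sigma)$ in the second.

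The functions $\Theta_n$ converge pointwise to
$$\Theta(t)=\Delta(t+\sigma_{n-1})-\sum_{l\ge n}b_le^{a(t-T_l)},\qquad t\in[T_{n-1},T_n].\tag{25}$$
Since $|b_l|\le w+2$ and $T_l-T_{l-1}\ge l$, the sum equals $(b_n+\beta_n)e^{a(t-T_n)}$ for constants $\beta_n\to0$. The pieces in (25) are thus uniformly bounded and equicontinuous. They have length at least one and agree at their endpoints, so $\Theta\in\mathcal U$.

On $[0,T_n]$ we have $\Theta(t)-\Theta_n(t)=-\beta_ne^{a(t-T_n)}$. Lemma 5 gives
$$|E[\Theta](T_n)|\ge w/2-1/n-|\beta_n|,$$
so $|E[\Theta]|_{\rm u}\ge w/2$.

It remains to show that $\Omega(\Theta)\subseteq\Omega(\Delta)$. Let $\Theta^{s_k}\to p$ with $s_k\to\infty$. After passing to a subsequence, one of two cases occurs.

- The distance from $s_k$ to $\{T_n\}$ tends to infinity. By (25), $p$ is then a limit of shifts of $\Delta$ by times tending to infinity, so $p\in\Omega(\Delta)$.
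- There are $n_k\to\infty$ such that $s_k-T_{n_k}$ converges and the same choice was made at every step $n_k$. For the first choice, (25) gives $\Theta^{T_{n_k}}\to f$. For the second, the limit is $f(s)-we^{as}=g(s)$ for $s\le0$ and $g(s)$ for $s\ge0$. Thus $p$ is a shift of $f$ or $g$, and again $p\in\Omega(\Delta)$. ∎

**Remark 3.** *With $\tau_i=0$, the bound (13) is twice the optimum of a controller that knows $\Omega(\Delta_i)$. This factor cannot be reduced. A guarantee within any finite factor of that optimum forces $\Phi(0)=0$, and (22) then gives $\Phi(w)\ge w$.*

## VI. Illustrative Numerical Example

We evaluate the bounds for $N=25$ and $a=1$, the values used in the orchard study of [1]. Suppose each position uncertainty has magnitude at most $5$ m and drifts at no more than $0.1$ m/s. The numbers below come from the formulas above and involve no simulation.

For this class, $\overline\Delta=25$ m, so the bound (5) on $\|\tilde\Delta\|$ exceeds $25$ m for all gains. Corollary 1 gives $0.1$ m for each agent, and hence $0.5$ m for $\|\tilde\Delta\|$. By (24), no causal controller can guarantee less than $0.1$ m for any agent.

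The table shows how the dead zone affects the bound (13), with all entries in meters.

| Dead zone $\tau_i$ | Ambiguity $0$ | Ambiguity $0.1$ | Ambiguity $0.2$ (largest) |
|---|---|---|---|
| $0$ | $0$ | $0.10$ | $0.20$ |
| $0.05$ | $0.05$ | $0.05$ | $0.15$ |
| $0.10$ | $0.10$ | $0.10$ | $0.10$ |

The first row removes a periodic drift of unknown period and waveform completely, at the cost of doubling the worst case. By Theorem 3, no causal controller can lower an entry of a row without raising another entry of that row.

## VII. Conclusion

We determined the optimal ultimate errors for active-passive networks of scalar agents with known dynamics and corrupted state measurements. For unstable agents, the best achievable bounds in terms of the ambiguity $w$ are the curves $\max\{\tau,w-\tau\}$, and the optimal worst-case constant under amplitude and rate bounds is $\min\{B,D/a\}$. For stable agents, the optimal error is zero. The estimator that attains the full curves uses growing memory. Under Assumption 1, the tracking error meets the same bounds with an increasing gain, and meets them up to $O(1/\alpha)$ with a constant gain $\alpha$. The results for unstable agents are asymptotic and give no convergence rate.
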